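# HOW FAR BELOW THE NOISE VARIANCE CAN CROSS-VALIDATION OF AN ARX MODEL FALL?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a dynamic model is cross-validated by deleting residuals, the deleted outputs stay in the estimation data as regressors. We find the worst possible effect of this overlap for least-squares ARX models, in open loop, with stationary Gaussian noise of fixed spectrum and innovation variance σ². Let there be N data points, p = o(N/ln N) lagged outputs and q = o(N) exogenous regressors, with pq²/N² → λ. For every input and every partition, the cross-validation criterion is asymptotically at least σ² exp(−π²λ/4).

The bound is attained by a multisine input depending on N, provided the noise has summable covariances and a positive spectrum, and N^δ ≤ p ≤ N^(1−δ). This holds for leave-one-out, for blocks of fixed length, and for a fixed number of random folds. Thus about N^(2/3) unconstrained parameters are necessary and sufficient for cross-validation to report an error below σ². In the example, cross-validation rejects the true structure in favour of a model whose real prediction error grows faster than any power of N.

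## 1 INTRODUCTION AND REVIEW OF LITERATURE

Consider a system S whose output is disturbed by stationary Gaussian noise with innovation variance σ². Consider also a model structure M with p lagged outputs and q exogenous regressors, to be fitted to N data points. No model in M can predict a fresh record with mean square error less than σ². A minimal requirement on a cross-validation criterion is that, for large N, it should not report a smaller value.

Stoica, Eykhoff, Janssen and Söderström (1985), building on Stone (1974), cross-validate dynamic models by deleting residuals from the loss function. An output whose residual has been deleted still enters the next p residuals. Their Remark 3.1 notes this overlap and argues that it is enough to keep the two sets of residuals apart. Their analysis concerns structures of fixed dimension. We ask how large M may be before the argument fails, and how badly it can then fail.

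The closest earlier work is listed in Table 1. Bergmeir et al. (2018) justify ordinary cross-validation for autoregressions of fixed order with uncorrelated errors. Burman et al. (1994) avoid the overlap by also deleting neighbouring residuals. On the negative side, many nuisance regressors are known to bias estimated dynamics (Nickell, 1981). Mikusheva and Sølvsten (2024) show that they also bias the residual variance downwards. Their formula, derived for one-period feedback, gives a bias of order at most (q/N)². It therefore has a non-zero limit only when q is proportional to N.

We show that a vanishing fraction of parameters suffices, and that cross-validation does not remove the bias. Under the assumptions of sections 2 and 4, the smallest limit that an input can produce is exactly

$$\boxed{\;\sigma_*^2=\sigma^2\exp(-\pi^2\lambda/4),\qquad \lambda=\lim pq^2/N^2 .\;}$$

The mechanism is as follows. The exogenous regressors can absorb a frequency band of relative width q/N. The remaining noise then has a spectral gap, and the prediction error of such a process decays geometrically in p (Rosenblatt, 1957). Two things remain to be proved: that no other regressors do better, and that deleting residuals does not expose this spurious predictability. We know of no earlier sharp bound of this kind.

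Section 2 gives the notation and assumptions. The lower bound is proved in section 3. Section 4 constructs an input for which the loss function attains it, and section 5 shows that cross-validation has the same limit. Section 6 gives the consequences for structure selection, and section 7 discusses the scope of the results.

## 2 PRELIMINARIES AND BASIC ASSUMPTIONS

Integrals without limits are over the unit circle z = e^{iω} with respect to dω/2π. The measure "mes" and the norms ‖·‖₂ and ‖·‖∞ of polynomials refer to this circle. For P(z) = ΣP_j z^j and a sequence x, we write Px(t) = ΣP_j x(t−j). The Euclidean norm of x on a set E of time instants is ‖x‖_E. The letter K denotes positive constants that do not depend on N and may change from line to line. Inequalities are meant for large N.

Let I = {1,…,N}. The residuals and the loss function are

$$\varepsilon(t,\theta)=Ay(t)-x(t)^T\beta,\qquad V(\theta)=\frac1N\sum_{t\in I}\varepsilon^2(t,\theta). \tag{2.1}$$

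Here A(z) = 1 + a₁z + … + a_p z^p, x(t) ∈ ℝ^q, and θ = (a₁,…,a_p, β) ranges over ℝ^{p+q}. Let V̂ be the minimum of V, and r the corresponding residual sequence. We assume the following throughout.

**A1:** y = y₀ + v, where v is a zero-mean stationary Gaussian process. Its spectral density φ does not depend on N, and σ² = exp ∫ ln φ > 0.

**A2:** y₀ and x are deterministic and may depend on N, with |y₀(t)| ≤ N^K for 1−p ≤ t ≤ N.

**A3:** p ln N = o(N), 1 ≤ q = o(N), and lim sup pq²/N² ≤ λ < ∞.

The system need not belong to M. Random inputs independent of v can be treated by conditioning.

Given a partition I₁,…,I_k of I, let θ̂_j minimize the sum of ε²(t,θ) over I∖I_j. The cross-validation criterion is

$$C=\frac1N\sum_{j=1}^k\sum_{t\in I_j}\varepsilon^2(t,\hat\theta_j). \tag{2.2}$$

For consecutive blocks this is the criterion C_I/N of Stoica et al. (1985). Let L ⊂ ℝ^N be the span of all p+q regressors, and H the orthogonal projection onto L. Let r_j equal r on I_j and zero elsewhere. For the model (2.1), their approximate criterion is

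$$C_1=\hat V+\frac2N\sum_{j=1}^k\|Hr_j\|_I^2 . \tag{2.3}$$

**Remark 2.1:** For every partition,

$$C\ge\hat V,\qquad C_1\ge\hat V. \tag{2.4}$$

Indeed, compared with the full-sample estimate, θ̂_j has no smaller loss on I and no larger loss on I∖I_j. It therefore has no smaller loss on I_j. Exchanging the roles of I_j and I∖I_j gives C_II/((k−1)N) ≥ V̂ for their second criterion. ●

## 3 A LOWER BOUND VALID FOR EVERY INPUT

We use two published facts.

**F1** (Ransford, 1995, Theorems 5.3.2 and 5.5.7). A compact subset E of the unit circle with mes E = 1−x > 0 has logarithmic capacity cap E ≥ cos(πx/2). If ν is its equilibrium measure, the function

$$\mathcal G(z)=\int_E\ln|z-w|\,d\nu(w)-\ln\operatorname{cap}E$$

is non-negative. Every polynomial A of degree at most p satisfies |A(z)| ≤ exp(p𝒢(z)) max_E |A|.

**F2** (Chern and Vaaler, 2001). The complex polynomials of degree at most p with exp ∫ ln|A| ≤ 1 form a subset of ℂ^{p+1} of volume π^{p+1}(p+1)^{p+1}/((p+1)!)². This volume is at most π^{p+1}.

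**Theorem 3.1** Assume A1–A3, and put

$$F(A)=\sigma^2\max\{e^{-\pi^2\lambda/4},\ \|A\|_\infty^{-2q/N}\}.$$

For each η > 0, with probability tending to one,

$$V(\theta)\ge F(A)-\eta\quad\text{for all }\theta . \tag{3.1}$$

In particular, V̂, C and C₁ are at least σ_*² − o_P(1), whatever the partition.

**Proof:** Put μ = q/N. Let Π be the orthogonal projection onto a q-dimensional subspace of ℝ^N that contains the exogenous regressors. With e_ω = (e^{iωt})_{t∈I}, define

$$R(A)=\frac1N\|Ay-\Pi Ay\|_I^2,\qquad \kappa(\omega)=\frac1N\|\Pi e_\omega\|_I^2 .$$

Then V(θ) ≥ R(A), 0 ≤ κ ≤ 1 and ∫κ = μ. Write also

$$U=\ln|A|,\qquad \psi=|A|^2\varphi,\qquad J(A)=\int U^+,\qquad D_s(A)=\int(1-\kappa)\ln(1+s\psi).$$

Since A(0) = 1, we have ∫U ≥ 0 and ‖A‖∞ ≥ 1. Hence ∫ ln ψ ≥ ln σ² and σ_*² ≤ F(A) ≤ σ².

*Step 1: a fixed polynomial.* Choose an orthonormal basis {o_i} of the kernel of Π such that the Gaussian variables o_iᵀ(Ay) are independent. Their variances are γ_i = ∫ψ|o_iᵀe_ω|². Each |o_iᵀe_ω|² is a probability density on the circle, and these densities sum to N(1−κ). Jensen's inequality, used as in Berezin's trace inequality, gives

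$$\sum_i\ln(1+s\gamma_i)\ge ND_s(A).$$

A Gaussian variable Z with variance γ and any mean satisfies E exp(−sZ²/2) ≤ (1+sγ)^{−1/2}. By Markov's inequality, for s > 0,

$$P\{R(A)\le x\}\le\exp\{-\tfrac N2\,(D_s(A)-sx)\}. \tag{3.2}$$

*Step 2: a Remez-type inequality.* If x = mes{U > h} < 1, then

$$\int(U-h)^+\le -p\ln\cos(\pi x/2). \tag{3.3}$$

To see this, apply F1 to E = {U ≤ h}. It gives (U−h)⁺ ≤ p𝒢 on the circle. Moreover ∫𝒢 = −ln cap E, because ∫ ln|z−w| = 0 when |w| = 1.

*Step 3: two bounds on D_s.* We claim that, uniformly in A,

$$D_1(A)\ge J(A)-K, \tag{3.4}$$

and that for each η > 0 there is a fixed s > 0 such that

$$D_s(A)\ge s\,(F(A)-\eta). \tag{3.5}$$

For (3.4), let J₀ = ∫(1−κ)U⁺. Since 2U⁺ ≤ ln(1+ψ) + |ln φ|, we have 2J₀ ≤ D₁ + K. Take h = (J₀+1)/μ. Then mes{U > h} ≤ μ + J₀/h ≤ 2μ. By (3.3) and A3,

$$J(A)\le J_0+\mu h+\int(U-h)^+\le 2J_0+1-p\ln\cos\pi\mu\le D_1+K .$$

For (3.5), fix s ∈ (0,1]. We may suppose D_s ≤ sσ². Take h = √s/μ, which tends to infinity. Where U > h, either ln φ < −h or ln(1+sψ) > h + ln s. The first of these sets has measure o(1/h) = o(μ), since ln φ is integrable. Therefore

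$$\operatorname{mes}\{U>h\}\le\mu+o(\mu)+\frac{s\sigma^2}{h+\ln s}=\mu\,(1+\sigma^2\sqrt s+o(1)).$$

Now (3.3) gives

$$\int\kappa U\le\mu h+\int(U-h)^+\le\sqrt s+\frac{\pi^2\lambda}{8}(1+\sigma^2\sqrt s)^2+o(1).$$

We also have ∫κU ≤ μ ln‖A‖∞, and ∫κ|ln φ| → 0 by integrability. Thus, with K independent of s,

$$\int(1-\kappa)\ln\psi\ge\ln F(A)-K\sqrt s-o(1). \tag{3.6}$$

Apply Jensen's inequality to the convex function x ↦ ln(1+se^x) and the density (1−κ)/(1−μ). This gives

$$D_s(A)\ge\ln\bigl(1+sF(A)e^{-K\sqrt s}\bigr)-o(1),$$

and (3.5) follows on choosing s small.

*Step 4: counting polynomials.* For i = 1,2,…, let 𝒜_i be the set of admissible A with i−1 ≤ J(A) < i. For 0 < ζ ≤ 1, let 𝒩_i be a maximal subset of 𝒜_i whose members are at least ζ apart in ‖·‖∞.

Around each member take the open polydisc of radius ζ/(2p+2) in the complex coefficients. These polydiscs are disjoint. They lie in the set {exp ∫ ln|A| ≤ 2e^i}, because ln(|A|+1) ≤ U⁺ + ln 2. Comparing volumes by F2, we get

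$$\#\mathcal N_i\le\bigl(4(p+1)e^i/\zeta\bigr)^{2p+2}. \tag{3.7}$$

*Step 5: conclusion.* With probability tending to one, the norm of y on [1−p, N] is at most N^K. Take ζ = N^{−K} with this K. By A3 and (3.7), ln #𝒩_i ≤ i·o(N), uniformly in i.

For A ∈ 𝒩_i, the bounds (3.2), (3.4) and (3.5) give

$$P\{R(A)\le F(A)-2\eta\}\le\min\{e^{-Ns\eta/2},\,e^{-N(i-K)/2}\}\le e^{-iN/K'},$$

where K′ depends on η. The sum of these probabilities over all i and all A ∈ 𝒩_i tends to zero.

Every admissible A is within ζ of a member of some 𝒩_i. Replacing A by that member changes √R by at most N^{−1/2}, and F by at most 2μσ²ζ. This proves (3.1) with 3η in place of η. The last assertion follows from (2.4). ●

**Remark 3.1:** Suppose A is constrained by ln‖A‖∞ = o(N/q) in all the fits. Then (3.1) and the argument for (2.4) give C ≥ σ² − o_P(1). A value below σ² thus requires exponentially large coefficients. ●

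**Remark 3.2:** It also requires some sinusoid to lie almost in the span of the exogenous regressors. If κ ≤ 1−c for a fixed c > 0, then V̂ ≥ σ² − o_P(1), even without the condition on pq² in A3.

Only Step 3 changes. In place of (3.4) we have J ≤ J₀/c ≤ (D₁+K)/(2c), which suffices in Step 5. Further, ∫κ ln ψ ≤ D_s/c + μ ln(1/s), which gives (3.6) with σ² in place of F(A). This condition on κ can be checked from the input alone. ●

## 4 AN INPUT FOR WHICH THE LOSS FUNCTION ATTAINS THE BOUND

We now add three assumptions.

**B1:** The covariances of v are absolutely summable, and min φ > 0.

**B2:** N^δ ≤ p ≤ N^{1−δ} for a fixed δ > 0, q is odd, and pq²/N² → λ ∈ (0,∞).

**B3:** With T = N+p and ω_l = 2πl/T, the input is

$$u(t)=\sum_{|l|\le(q-1)/2}u_le^{i\omega_lt},\qquad u_{-l}=\bar u_l,\quad 0<|u_l|\le1 .$$

The regressor is x(t) = (u(t−1),…,u(t−q))ᵀ. The signal y₀ is the steady-state response to u of a fixed stable linear system, possibly zero.

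White noise and stable invertible ARMA noise satisfy B1. Assumption B2 implies A3.

Let W be the space of real T-periodic sequences containing only the q input frequencies. A Vandermonde argument shows that the components of x span W. Since y₀ and its shifts lie in W, they affect neither L nor the fitted residuals, nor the estimates of A. We may therefore take y = v in the proofs.

Put α = πq/T, so that pα² → π²λ. The input frequencies satisfy |ω_l| < α. All other harmonics in (−π,π] satisfy |ω_l| > α.

**Theorem 4.1** Under A1 and B1–B3,

$$E\,|\hat V-\sigma_*^2|\to0,\qquad \frac1N\,E\sum_{t\in I}H_{tt}\,r(t)^2\to0. \tag{4.1}$$

**Proof:** Fix γ ∈ (0,1). Put b = γ sin(α/2) and c = (1−b²)^{1/2}. Define

$$P_0=P_1=1,\qquad P_{j+1}=(1+z)P_j-c^2zP_{j-1}.$$

This is the recursion of the Geronimus polynomials for a circular arc. Each P_j is real, has degree at most j, and satisfies P_j(0) = 1.

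For α ≤ |ω| ≤ π, define ϑ by cos ϑ = cos(ω/2)/c. The solution of the recursion is

$$P_j(e^{i\omega})=c^je^{ij\omega/2}\Bigl[\cos j\vartheta-i\,\frac{\sin(\omega/2)}{c\sin\vartheta}\,\sin j\vartheta\Bigr].$$

Since c² sin²ϑ = sin²(ω/2) − b², it follows that

$$|P_j|^2\le c^{2j}\,\frac{\sin^2(\omega/2)}{\sin^2(\omega/2)-b^2}. \tag{4.2}$$

The fraction is at most 1/(1−γ²). It tends to one uniformly outside each fixed neighbourhood of ω = 0.

By the Szegő–Kolmogorov formula, there is a real polynomial A₀ of fixed degree p₀ with A₀(0) = 1 and ∫|A₀|²φ ≤ σ²/γ. Take A = A₀P_{p−p₀}.

Let ṽ be the T-periodic extension of v(1−p),…,v(N). Let r° be the sequence Aṽ with its component in W removed. Since Aṽ = Av on I, the restriction of r° to I is a residual sequence of the model.

By (4.2), r° is obtained from ṽ by a circulant matrix of bounded norm. Each r°(t) is therefore a centred Gaussian variable with bounded variance. The expected periodogram of v converges uniformly to φ, and c^{2(p−p₀)} → exp(−γ²π²λ/4). Parseval's identity and (4.2) now give

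$$\limsup\frac1N E\|r^\circ\|_I^2\le\sigma_\gamma^2:=\frac{\sigma^2}{\gamma}\,e^{-\gamma^2\pi^2\lambda/4}.$$

As γ ↑ 1, σ_γ² tends to σ_*². Hence lim sup E V̂ ≤ σ_*². Theorem 3.1 gives E(σ_*² − V̂)⁺ → 0. Together these prove the first assertion.

Least-squares orthogonality gives ‖r°−r‖²_I = ‖r°‖²_I − ‖r‖²_I. Therefore

$$\limsup\frac1NE\|r^\circ-r\|_I^2\le\sigma_\gamma^2-\sigma_*^2 .$$

The numbers H_tt lie in [0,1], and at most (p+q)/η of them exceed a given η > 0. Thus

$$\sum_tH_{tt}r(t)^2\le\eta\|r\|_I^2+2\|r^\circ-r\|_I^2+2\Bigl(\frac{p+q}{\eta}\sum_tr^\circ(t)^4\Bigr)^{1/2}.$$

The last term has expectation o(N). Divide by N, take expectations, and let N → ∞. Letting η ↓ 0 and γ ↑ 1 finishes the proof. ●

## 5 ASYMPTOTIC EQUIVALENCE OF CROSS-VALIDATION WITH THE LOSS FUNCTION

The small loss in Theorem 4.1 is due to overfitting, which cross-validation is meant to detect. We consider two schemes.

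**(a)** The I_j are consecutive blocks of a fixed length m, except that the last has length between m and 2m−1. The case m = 1 is leave-one-out.

**(b)** The number k ≥ 2 is fixed. Each t is assigned to a uniformly chosen fold, independently of the other assignments and of the data.

**Theorem 5.1** Assume A1 and B1–B3. For either scheme, in probability,

$$\boxed{\;C\to\sigma^2e^{-\pi^2\lambda/4},\qquad C_1\to\sigma^2e^{-\pi^2\lambda/4}.\;} \tag{5.1}$$

**Proof:** The main task is to show that

$$\Xi:=\max_j\ \sup_{0\ne f\in L}\frac{\|f\|_I^2}{\|f\|_{I\setminus I_j}^2}=O_P(1). \tag{5.2}$$

We do this by constructing one filter that nearly annihilates every member of L.

*Step 1: the filter.* Put ℓ = ⌈400pα⌉, n = ⌈4ℓ/α⌉ and ρ = 1−3α. By B2, ℓα = O(1), ℓ ≥ N^{δ/3} and 3p ≤ n = O(p). Let g be the Taylor polynomial of degree n of

$$G(z)=\Bigl(\frac{1-z}{1-\rho z}\Bigr)^{\ell}.$$

On |z| = 1+α we have |1−ρz| ≥ 2α, so |G| = |1 − 3αz/(1−ρz)|^ℓ ≤ e^ℓ there. Cauchy's estimates give ‖G−g‖∞ ≤ e^{−2ℓ}/α.

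On the unit circle, |G| ≤ (2/(1+ρ))^ℓ ≤ K. For |ω| ≤ α we have |G| ≤ 3^{−ℓ}. Hence

$$g(0)=1,\qquad\|g\|_\infty\le K,\qquad|g(e^{i\omega})|\le e^{-\ell}\ \text{ for }|\omega|\le\alpha. \tag{5.3}$$

Let Γ_j be the sum of the moduli of the Taylor coefficients of 1/g up to order j ≤ n. These coefficients agree with those of 1/G = (1 + 3αz/(1−z))^ℓ, which are non-negative. Evaluating at z = e^{−x} gives Γ_j ≤ exp(jx + 3αℓ/x) for all x > 0. Minimizing over x, we obtain

$$\Gamma_j\le e^{2\sqrt{3\alpha\ell j}}\le e^{K\sqrt j},\qquad\Gamma_{3p}\le e^{0.3\ell}. \tag{5.4}$$

Let E be an interval of at least n instants, and let E⁺ consist of the next j ≤ n instants. Every sequence f satisfies

$$\|f\|_{E^+}\le\Gamma_j\bigl(\|gf\|_{E^+}+K\|f\|_E\bigr). \tag{5.5}$$

Indeed, g(f1_{E⁺}) = gf − g(f1_E) on E⁺. This is a triangular Toeplitz system for the values of f on E⁺, and its inverse has norm at most Γ_j.

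We also need an approximate two-sided inverse of g. For each integer D with 1 ≤ D ≤ N^{δ/4}, there is a Laurent polynomial Q_D, with exponents in [−D, D], such that

$$\|Q_D\|_2\le K,\qquad\|1-Q_Dg\|_2\le KD^{-1/5}. \tag{5.6}$$

To construct it, put ζ = D^{−2/5}, so that ζ ≥ √α. On the circle,

$$|G|^{-2}=\bigl(\rho+9\alpha^2/|1-z|^2\bigr)^\ell .$$

For |ω| ≥ ζ, the function 1/G is therefore bounded by K, and its derivative is bounded by K/ω². Let χ be zero for |ω| ≤ ζ, one for |ω| ≥ 2ζ, and linear in between. Then χ/G is bounded and has Lipschitz constant at most K/ζ².

Take Q_D to be the Fourier sum of χ/G of order D. Its L² error is at most K/(ζ²D) = KD^{−1/5}. Also ‖1−χ‖₂ ≤ K√ζ = KD^{−1/5}. Since G is bounded and ‖G−g‖∞ is exponentially small, (5.6) follows.

*Step 2: excitation by the noise.* Put n′ = n+p and I* = [n′+1, N−p]. We claim that, with probability tending to one, |v(t)| ≤ ln N on [1−p, N] and

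$$\|Pv\|_{I^*}^2\ge N\|P\|_2^2/K\quad\text{for all real }P\text{ of degree at most }n'. \tag{5.7}$$

The first claim follows from the Gaussian tail bound. For the second, let v′ equal v on [1, N−p] and zero elsewhere. Then

$$\|Pv'\|_{\mathbb Z}^2=\int|P|^2Y,\qquad Y(\omega)=\sum_{|s-t|\le n'}v'(s)v'(t)\cos\omega(s-t).$$

By B1, EY(ω) = N(φ(ω) + o(1)) uniformly in ω, and Var Y(ω) ≤ 2‖φ‖∞² N(2n′+1).

A centred Gaussian quadratic form exceeds x standard deviations in modulus with probability at most 2e^{−x/K}. By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree n′ is at most twice its maximum modulus on 20n′ equally spaced points. With probability tending to one, therefore,

$$\|Y-EY\|_\infty\le K\sqrt{Nn'}\,\ln^2N=o(N).$$

The sequence Pv′ equals Pv on I*. Elsewhere it is supported on two end pieces, each of which depends on only n′ consecutive values of v. By the same grid argument, the Fourier transforms of these two stretches of v are bounded by √n′ ln N, with probability tending to one. The end pieces then contribute at most 2n′(ln N)²‖P‖₂² = o(N)‖P‖₂². Since min φ > 0, this proves (5.7).

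*Step 3: an approximate recursion for L.* Put I° = [p+1, N−p]. We claim that on the event of Step 2,

$$|gf(t)|\le N^{-\delta/3}\|f\|_{I^\circ}\qquad\text{for all }f\in L\text{ and }n<t\le N. \tag{5.8}$$

Write f = w + Bv, with w ∈ W and B(z) = b₁z + … + b_p z^p. Let ‖w‖ denote the norm over one period. By (5.3), ‖gw‖ ≤ e^{−ℓ}‖w‖. Put

$$Z=\|f\|_{I^\circ}+e^{-\ell}\|w\|.$$

On I*, the sequence gf involves only values of f on I°. Applying (5.7) to P = gB gives

$$\|gB\|_2\le KZ/\sqrt N. \tag{5.9}$$

Dividing by g as a power series gives ‖B‖₂ ≤ Γ_p‖gB‖₂. Since |Bv(t)| ≤ √p (ln N)‖B‖₂ on I, we obtain

$$\|w\|_{I^\circ}\le\|f\|_{I^\circ}+\|Bv\|_{I^\circ}\le KNe^{0.3\ell}Z.$$

The 3p instants following I° complete it to a full period. Applying (5.5) to w therefore gives ‖w‖ ≤ KNe^{0.6ℓ}Z. Because ℓ ≥ N^{δ/3}, it follows that

$$Z\le2\|f\|_{I^\circ},\qquad e^{-\ell}\|w\|\le\|f\|_{I^\circ}/N .$$

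Finally, by (5.9),

$$|gf(t)|\le e^{-\ell}\|w\|+\sqrt{n'+1}\,(\ln N)\,\|gB\|_2\le K\sqrt{p/N}\,(\ln N)\,\|f\|_{I^\circ}.$$

This proves (5.8). The argument also shows that f = 0 on I° forces w = 0 and B = 0, so the regressors are linearly independent.

The reflection t ↦ N+1−t preserves W and I°. It maps L to the corresponding space built from the process v(N−p−t), which has the same law as v. With probability tending to one, (5.8) therefore also holds for all the reflected sequences. Steps 4 and 5 take place on this event.

*Step 4: proof of (5.2) for scheme (a).* Each block is preceded or followed by at least n instants of I. By reflection we may assume the former. Then (5.4), (5.5) and (5.8) give, uniformly in j,

$$\|f\|_{I_j}\le K\bigl(N^{-\delta/3}\|f\|_I+\|f\|_{I\setminus I_j}\bigr).$$

Hence ‖f‖_I ≤ K‖f‖_{I∖I_j}.

*Step 5: proof of (5.2) for scheme (b).* It suffices to treat one fold j. Condition on the data, and let ξ_t be the indicator of t ∉ I_j. The ξ_t are independent, with mean 1−1/k ≥ 1/2.

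Fix an integer M₀. Let t₁ be the start of the first run of M₀ consecutive ones, and t₂ the end of the last such run. Both t₁ and N−t₂ are bounded in probability. We may thus assume that I′ = [t₁, t₂] contains I°. Applying (5.5) and (5.8) at both ends gives

$$\|f\|_I\le O_P(1)\,\|f\|_{I'}\quad\text{uniformly in }f\in L. \tag{5.10}$$

Condition also on t₁ and t₂, and put d_t = min(t−t₁, t₂−t) for t ∈ I′. If d_t < M₀ then ξ_t = 1. The ξ_t with d_t ≥ M₀ remain independent, with their original law.

Suppose d_t ≥ 1 and t ≥ N/2. Take D = ⌊d_t^{δ/4}⌋ and write

$$f(t)=(1-Q_Dg)f(t)+Q_D(gf)(t).$$

Only values of f on I′ occur here. By (5.6) and (5.8),

$$|f(t)|\le K\bigl(D^{-1/5}+\sqrt D\,N^{-\delta/3}\bigr)\|f\|_{I'}\le Kd_t^{-\delta/20}\|f\|_{I'} .$$

Reflection gives the same bound for t < N/2.

Form a matrix whose columns are an orthonormal basis of L restricted to I′, and let z_tᵀ be its rows. Then Σ z_t z_tᵀ is the identity, and the bound just proved says that h_t := |z_t|² ≤ Kd_t^{−δ/10}. Put

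$$\Delta=\sum_{d_t\ge M_0}(\xi_t-E\xi_t)\,z_tz_t^T .$$

We use the non-commutative Khintchine inequality (Lust-Piquard, 1986), combined with symmetrization. For fixed symmetric matrices Y_t and independent centred variables ζ_t with |ζ_t| ≤ 1, it states that

$$E\operatorname{tr}\Bigl(\sum\zeta_tY_t\Bigr)^{2i}\le K_i\operatorname{tr}\Bigl(\sum Y_t^2\Bigr)^{i},$$

where K_i depends only on i. With i = ⌈20/δ⌉ we get

$$E\operatorname{tr}\Delta^{2i}\le K\operatorname{tr}\Bigl(\sum_{d_t\ge M_0}h_tz_tz_t^T\Bigr)^i\le K\sum_{d_t\ge M_0}h_t^i\le K/M_0 .$$

The middle inequality holds because the matrix in brackets is a compression of the diagonal matrix with entries h_t 1{d_t ≥ M₀}.

Thus Δ has norm at most 1/4, except with probability at most K/M₀, where K does not depend on M₀. When it does, all eigenvalues of Σ_{t∈I′} ξ_t z_t z_tᵀ are at least 1/4. This gives ‖f‖²_{I′} ≤ 4‖f‖²_{I∖I_j} for all f ∈ L. Since M₀ is arbitrary, (5.10) yields (5.2).

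*Step 6: conclusion.* Write ε(·,θ̂_j) = r + f_j, with f_j ∈ L. The normal equations of the two fits give

$$\|f_j\|_{I\setminus I_j}^2=r_j^Tf_j\le\|Hr_j\|_I\,\|f_j\|_I .$$

Hence ‖f_j‖_I ≤ Ξ‖Hr_j‖_I, and

$$\bigl|\sqrt C-\sqrt{\hat V}\bigr|\le\Xi\,\Bigl(\frac1N\sum_j\|Hr_j\|_I^2\Bigr)^{1/2}. \tag{5.11}$$

Column t of H has squared norm H_tt. For scheme (a), the Cauchy–Schwarz inequality therefore gives

$$\sum_j\|Hr_j\|_I^2\le2m\sum_tH_{tt}\,r(t)^2 .$$

For scheme (b), Hr = 0 implies Hr_j = H(r_j − r/k). Given the data, the entries of r_j − r/k are independent and centred. The conditional expectation of Σ_j‖Hr_j‖²_I is thus (1−1/k) Σ H_tt r(t)².

In both cases (4.1) shows that Σ_j‖Hr_j‖²_I = o_P(N). The theorem now follows from (2.3), (4.1), (5.2) and (5.11). ●

**Remark 5.1:** The overlap is the cause of (5.1). Let v be white, and omit from the estimation criterion both a block and the p residuals that follow it. For t in the block, v(t) is then independent of the estimate and of the regressors at time t taken together. Every check residual consequently has mean square at least σ², for all p and q. ●

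## 6 CONSEQUENCES FOR STRUCTURE SELECTION

We first express the result in terms of the total number of parameters.

**Corollary 6.1** Assume A1, and let d_N³/N² → τ ∈ [0,∞].

(i) If τ < ∞, then for all signals satisfying A2, all structures with p+q ≤ d_N and q ≥ 1, and all partitions,

$$C\ge\sigma^2e^{-\pi^2\tau/27}-o_P(1).$$

(ii) Let τ > 0, let B1 hold, and fix a scheme (a) or (b). Then there are inputs and structures with p+q ≤ d_N for which C → σ² exp(−π²τ/27) in probability. For τ = ∞ the limit is zero.

**Proof:** We have pq² ≤ 4d_N³/27, so (i) follows from Theorem 3.1. For finite τ, part (ii) is Theorem 5.1 with p ∼ d_N/3 and q ∼ 2d_N/3. For τ = ∞, apply the finite case with τ = 1,2,…, and let τ increase sufficiently slowly with N. ●

Under B1, then, cross-validation stays above σ² − o_P(1) for all inputs and all structures of dimension at most d_N exactly when d_N = o(N^{2/3}). The next result shows what can happen when this condition fails.

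**Corollary 6.2** Let S be a fixed stable ARX system with Gaussian white innovations, in steady state. Let M and the input satisfy B2 and B3. With probability tending to one, each of the following criteria prefers M to the true structure:

- C and C₁, with scheme (a) or (b);
- AIC and FPE;
- ln V̂ + k_N dim θ/N, whenever 0 ≤ k_N = o(N/(p+q)), which includes k_N = ln N.

On an independent record, the mean square prediction error of the model estimated in M is at least

$$\exp\{(\pi^2\lambda/4-o_P(1))\,N/q\}. \tag{6.1}$$

**Proof:** Theorem 3.1 with λ = 0 shows that V̂, C and C₁ are at least σ² − o_P(1) for the true structure. For M they tend to σ_*² < σ², and the listed penalties vanish in the limit. This proves the first assertion.

Let Â be the polynomial estimated in M. By (3.1) and (4.1),

$$\ln\|\hat A\|_\infty^2\ge(\pi^2\lambda/4-o_P(1))\,N/q .$$

On an independent record the residual has variance

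$$\int|\hat A|^2\varphi\ge\frac{\min\varphi}{p+1}\,\|\hat A\|_\infty^2 .$$

Since N/q is of order √p, we have ln(p+1) = o(N/q), and (6.1) follows. ●

## 7 CONCLUDING REMARKS

For ARX structures with pq² = o(N²), deleting residuals cannot produce an asymptotic value below the innovation variance. To this extent the view of Stoica et al. (1985) holds far beyond fixed dimension. When pq² is of order N², it can fail by the factor exp(−π²λ/4), and by no more. Their expansions for fixed structures are not contradicted.

The example uses a narrow-band input that changes with N, together with unconstrained least squares. Remarks 3.1 and 3.2 show that features of this kind are necessary, and each remark provides a safeguard.

The lower bound concerns optimism relative to σ² only. It does not say that C estimates the actual prediction error well below the threshold. It covers all partitions and both exact criteria of Stoica et al., but we have proved attainment only for schemes (a) and (b). Attainment for long consecutive blocks and for C_II remains open, as do the cases of non-Gaussian noise, feedback, and noise spectra that change with N.

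## REFERENCES

Bergmeir, C., Hyndman, R.J. and Koo, B., 2018, *Comput. Statist. Data Anal.*, vol. 120, 70.

Burman, P., Chow, E. and Nolan, D., 1994, *Biometrika*, vol. 81, 351.

Chern, S.-J. and Vaaler, J.D., 2001, *J. Reine Angew. Math.*, vol. 540, 1.

Lust-Piquard, F., 1986, *C. R. Acad. Sci. Paris, Sér. I*, vol. 303, 289.

Mikusheva, A. and Sølvsten, M., 2024, *Linear Regression with Weak Exogeneity*, arXiv:2308.08958.

Nickell, S., 1981, *Econometrica*, vol. 49, 1417.

Ransford, T., 1995, *Potential Theory in the Complex Plane* (Cambridge: Cambridge University Press).

Rosenblatt, M., 1957, *J. Math. Mech.*, vol. 6, 801.

Stoica, P., Eykhoff, P., Janssen, P. and Söderström, T., 1985, *Model-Structure Selection by Cross-Validation*, Report ER 85/08, Eindhoven University of Technology; also 1986, *Int. J. Control*, vol. 43, 1841.

Stone, M., 1974, *J. R. Statist. Soc. B*, vol. 36, 111.

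**TABLE 1** The closest earlier work.

| Reference | Setting | Remarks |
|---|---|---|
| Bergmeir et al. (2018) | Autoregression of fixed order | Justifies ordinary cross-validation when the errors are uncorrelated |
| Burman et al. (1994) | Stationary data | Deletes the neighbours of each check point; compare Remark 5.1 |
| Mikusheva and Sølvsten (2024) | Many regressors, short feedback | The residual variance can be inconsistent when the dimension is proportional to N |
| Nickell (1981) | Dynamic panels | Fixed effects bias the autoregressive coefficient |
| Rosenblatt (1957) | Spectrum with a gap | Geometric decay of the prediction error, which is the idea behind section 4 |
| Stoica et al. (1985) | Fixed dimension | Source of the criteria (2.2) and (2.3) and of the question studied here |
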